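\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\top}
\newcommand{\PosSLP}{\textup{\textsc{PosSLP}}}
\newcommand{\Limit}{\textup{\textsc{Limit}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{\mathbf{proj}}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Pareto point selected by a regularized merit function and its computational complexity}
\author{Claude}
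\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterating the solution mapping of the regularized and partially linearized merit function gives the multiobjective proximal gradient method.
For strongly convex quadratic objectives, each iteration takes polynomial time, and the iterates converge linearly to a Pareto optimal point.
We ask whether this point can be approximated in polynomial time.
We prove that, for every fixed number of objectives greater than one, the task is polynomial-time equivalent to \PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit.
It is therefore at least as hard as the sum-of-square-roots problem.
This holds for condition numbers arbitrarily close to one, and with two objectives it is already hard to tell near which end of the Pareto curve the limit lies.
With ten objectives and a polynomially bounded condition number, the equivalence persists at inverse polynomial accuracy.
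\end{abstract}

\section{Introduction}

In multiobjective optimization, several functions are minimized together, and the answer is normally a whole set of \emph{Pareto optimal} points.
A descent method therefore does two things: it approaches this set, and it selects one of its elements.
Progress on the first task is measured by \emph{merit functions}, which are nonnegative and vanish exactly at the solutions.
This paper concerns the second task, which decides the trade-off that the user receives.

Tanabe, Fukuda, and Yamashita~\cite{TFY} proposed three merit functions for multiobjective problems.
For smooth objectives $F_1,\dots,F_m$ on $\R^n$, the regularized and partially linearized one is
\begin{equation}\label{eq:w}
w_\ell(x)\coloneqq\max_{y\in\R^n}\min_{i=1,\dots,m}\Bigl\{\nabla F_i(x)^\T(x-y)-\frac{\ell}{2}\norm{x-y}^2\Bigr\},
\end{equation}
where $\ell>0$.
Its unique maximizer is denoted by $W_\ell(x)$.
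For strongly convex objectives with $L$-Lipschitz gradients, their results include the following:
\begin{itemize}
\item $w_\ell(x)$ can be evaluated by solving a convex problem on the simplex;
\item $W_\ell$ is locally H\"older continuous with exponent $1/2$;
\item the trajectory $\{W_L^k(x)\}$ converges linearly to a Pareto optimal point, which we denote by $W_L^\infty(x)$.
\end{itemize}
Their error bound~\cite[Section~6]{TFY} estimates the distance from $x$ to this particular point.
They stress ease of computation, and so it is natural to ask:
\begin{quote}
\emph{Can the point $W_L^\infty(x)$ be computed to a given accuracy in polynomial time?}
\end{quote}
Few iterations are needed, and each of them is easy.
However, exact iterates may have exponentially many digits, while the H\"older estimate allows rounded iterates to lose half of their correct digits at every step.
We show that this difficulty belongs to the problem itself, whatever algorithm is used to predict the limit.

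The iteration of $W_\ell$ is the multiobjective proximal gradient method~\cite{TFY19}, whose rates were established in~\cite{TFY23}.
In the smooth case, it is the steepest descent, or multiple-gradient descent, method~\cite{Mukai,FS,Desideri} with a constant step size.
In 2018, Svaiter~\cite{Svaiter} proved that $1/2$ is the optimal H\"older exponent for a single step.
Later, Chen, Fernando, Ying, and Chen~\cite{CFYC} studied the stability of a stochastic variant, and Huang and Chen~\cite{HC} obtained Lipschitz continuity of the direction under a nondegeneracy condition.
We know of no earlier hardness result for computing the limit.
Hardness of predicting the output of an algorithm is known for the simplex method~\cite{DS,FearnleySavani} and for online gradient descent~\cite{CRW}, but there it comes from exponentially long runs, which cannot occur in our setting.
The relevant notion here is the problem \PosSLP{} of Allender, B\"urgisser, Kjeldgaard-Pedersen, and Miltersen~\cite{ABKM}.
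It reduces to exact semidefinite feasibility~\cite{TV} and to approximating an actual Nash equilibrium of a three-player game~\cite{EY}.
From the latter work, by Etessami and Yannakakis, we take the idea of scaling a circuit into a bounded range and then enlarging its output by repeated square roots.

We consider the problem of minimizing $F=(F_1,\dots,F_m)^\T$ on $\R^n$, where
\begin{equation}\label{eq:MOP}
F_i(x)=\frac12x^\T(I-M_i)x-b_i^\T x,\qquad 0\preceq M_i\preceq\Bigl(1-\frac1\kappa\Bigr)I .
\end{equation}
These are the strongly convex quadratics, scaled so that $L=1$, and $\kappa\ge1$ bounds the condition number.
We abbreviate $W_1$ to $W$.
Table~\ref{tab} lists our answers.
Finding some Pareto optimal point of~\eqref{eq:MOP} only requires solving a linear system, so all of the hardness lies in the selection.
The main tool is Theorem~\ref{thm:real}.
It shows that two nearly isotropic quadratics can carry out, without any error, an arbitrary prescribed sequence of projections onto segments.

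\begin{table}[htbp]
\centering\small
\caption{Complexity of approximating $W^\infty(x)$. The parameters $\kappa$ and $1/\varepsilon$, where $\varepsilon$ is the accuracy, are measured against the input length.}
\label{tab}
\begin{tabular}{@{}llllc@{}}
\hline
Objectives & $\kappa$ & $1/\varepsilon$ & Complexity & Theorem\\
\hline
equal Hessians & polynomial & exponential & polynomial time & \ref{thm:upper}\\
any $m$ & fixed & polynomial & polynomial time & \ref{thm:upper}\\
fixed $m\ge2$ & fixed, $>1$ & exponential & \PosSLP-equivalent & \ref{thm:two}\\
fixed $m\ge10$ & polynomial & polynomial & \PosSLP-equivalent & \ref{thm:ten}\\
\hline
\end{tabular}
\end{table}

The paper is organized as follows.
Section~\ref{sec:pre} collects basic facts and defines the computational problems, and Section~\ref{sec:upper} gives the upper bounds.
Section~\ref{sec:arith} explains how two quadratics perform arithmetic.
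The two hardness results are proved in Sections~\ref{sec:two} and~\ref{sec:ten}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic properties of the solution mapping}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite order on symmetric matrices, and $\proj_C$ for the projection onto a closed convex set $C$.
For vectors $y$ and $z$, the symbol $(y,z)$ denotes the column obtained by stacking them.
We will use the standard bound $\norm{E}\le\max_j\sum_k\norm{E_{jk}}$ for a symmetric block matrix $E=(E_{jk})$.

It is convenient to specify the objectives~\eqref{eq:MOP} through their \emph{gradient maps}
\[
T_i(x)\coloneqq x-\nabla F_i(x)=M_ix+b_i .
\]
It is well known that $x-W(x)$ is the element of least norm in $\conv\{\nabla F_i(x)\}$, and that $w_1(x)=\norm{x-W(x)}^2/2$; see~\cite[Corollary~2.3]{Svaiter}.
Hence $W(x)$ is the projection of $x$ onto $\conv\{T_1(x),\dots,T_m(x)\}$.
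A point $x^+$ of this polytope equals $W(x)$ if and only if
\begin{equation}\label{eq:VI}
(x-x^+)^\T\bigl(T_i(x)-x^+\bigr)\le0\quad\text{for all } i=1,\dots,m .
\end{equation}
The next lemma contains versions of known estimates~\cite{Svaiter,TFY,TFY23}, with the constants that we need.

\begin{lemma}\label{lem:basic}
For problem~\eqref{eq:MOP}, the following statements hold.
\begin{enumerate}
\item $F_i(W(x))\le F_i(x)$ for all $i$ and $x$.
\item If $\norm{W(x)-x}\le1$ and $\norm{x-y}\le1$, then $\norm{W(x)-W(y)}\le3\norm{x-y}^{1/2}$.
\item The step lengths along $\{W^k(x)\}$ do not increase, and this sequence converges to a Pareto optimal point $W^\infty(x)$ with
\[
\norm{W^k(x)-W^\infty(x)}\le\kappa(1-1/\kappa)^k\norm{W(x)-x}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d\coloneqq x-W(x)=\nabla F_\lambda(x)$, where $F_\lambda=\sum_i\lambda_iF_i$ is a convex combination.
Condition~\eqref{eq:VI} says that $d^\T\nabla F_i(x)\ge\norm d^2$ for all $i$.

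(i): We have $F_i(x-d)-F_i(x)\le-d^\T\nabla F_i(x)+\norm d^2/2\le0$.

(ii): Let $d'\coloneqq y-W(y)=\nabla F_{\lambda'}(y)$.
Since $d^\T\nabla F_{\lambda'}(x)\ge\norm d^2$, we get $d^\T(d-d')\le\norm d\norm{x-y}$.
Adding the symmetric inequality gives $\norm{d-d'}^2\le(\norm d+\norm{d'})\norm{x-y}$.
Moreover,
\begin{equation}\label{eq:steplip}
\norm{d'}\le\norm{\nabla F_\lambda(y)}\le\norm d+\norm{x-y}.
\end{equation}
Thus $\norm{W(x)-W(y)}\le\norm{x-y}+(3\norm{x-y})^{1/2}\le3\norm{x-y}^{1/2}$.

(iii): The step from $W(x)$ has length at most
\[
\norm{\nabla F_\lambda(x-d)}=\norm[\Big]{\sum_i\lambda_iM_id}\le(1-1/\kappa)\norm d .
\]
Summing a geometric series gives the convergence and the estimate.
By~\eqref{eq:steplip}, which holds for all $x$ and $y$, the limit is a fixed point of $W$.
It is therefore the unique minimizer of a convex combination of the $F_i$, and so it is Pareto optimal.
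\end{proof}

\subsection{Straight-line programs and the limit problem}

Running times refer to Turing machines, and rational numbers are written in binary unless stated otherwise.

\begin{definition}
An instance of \Limit{} consists of rational data $M_i,b_i,\kappa$ satisfying~\eqref{eq:MOP}, a rational point $x$ with $w_1(x)\le1/2$, and a rational $\varepsilon\in(0,1)$.
The integer $\lceil\kappa\rceil$ is also given in unary.
The task is to return a rational point within distance $\varepsilon$ of $W^\infty(x)$.
\end{definition}

The condition $w_1(x)\le1/2$, that is, $\norm{W(x)-x}\le1$, only fixes the unit of length.
Indeed, multiplying $x$ and all $b_i$ by a positive number multiplies the whole trajectory by that number.
The unary encoding excludes hardness caused by slow convergence.

A \emph{straight-line program} builds an integer from $0$ and $1$ by a sequence of additions, subtractions, and multiplications of earlier values.
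The problem \PosSLP{} asks whether this integer is positive.
It lies in the counting hierarchy, and deciding whether $\sum_j\sqrt{a_j}\ge a_0$ for given positive integers $a_j$ reduces to it in polynomial time~\cite{ABKM}.
To our knowledge, no polynomial-time algorithm for \PosSLP{} is known.
We call two problems \emph{equivalent} if each can be solved in polynomial time with an oracle for the other.

A \emph{bounded program} of length $s\ge2$ takes an input $\xi\in[-1,1]$ and computes $\xi_0=1$, $\xi_1=\xi$, and $\xi_2,\dots,\xi_s$.
Each new value has the form $\xi_i\xi_j$ or $(\xi_i\pm\xi_j)/2$ with earlier indices $i,j$.
All values lie in $[-1,1]$, and the constants $0$ and $1/2$ can be produced in two steps.
We call the input $\xi$ \emph{admissible} if $\abs{\xi_s}\ge2^{-2^s}$.
The following normalization is standard.

\begin{lemma}\label{lem:bounded}
From a straight-line program for an integer $Z$, one can construct in polynomial time a bounded program for which the input $0$ is admissible and gives $\xi_s>0$ exactly when $Z>0$.
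\end{lemma}
\begin{proof}
Extend the program so that it computes $2Z-1$, which is nonzero and is positive exactly when $Z$ is.
Represent each of its values as a quotient $p/q$ with $q>0$, using
\[
\frac pq\cdot\frac{p'}{q'}=\frac{pp'}{qq'},\qquad
\frac pq\pm\frac{p'}{q'}=\frac{(pq'\pm p'q)/2}{qq'/2}.
\]
A bounded program computes all numerators and denominators, and we let $\xi_s$ be the last numerator.
For the input $0$, induction shows that $\xi_j$ is an integer multiple of $2^{-2^j}$.
Since $\xi_s\ne0$, this input is admissible.
\end{proof}

\section{Upper bounds for computing the limit}\label{sec:upper}

We first record what can be achieved by following the trajectory, either exactly or with rounding.

\begin{theorem}\label{thm:upper}
The following statements hold.
\begin{enumerate}
\item For each fixed $m$, \Limit{} can be solved in polynomial time with an oracle for \PosSLP.
\item If $M_1=\dots=M_m$, and in particular if $m=1$, then \Limit{} can be solved in polynomial time.
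\item \Limit{} can be solved in time polynomial in the input length and $(2\kappa/\varepsilon)^\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k\coloneqq\lceil\kappa\rceil\lceil\log_2(2\kappa/\varepsilon)\rceil$, which is polynomial in the input length.
By Lemma~\ref{lem:basic}~(iii), it suffices to approximate $W^k(x)$ within $\varepsilon/2$.

(i): By Carath\'eodory's theorem, $W(y)$ is a convex combination, with positive weights, of affinely independent points among $T_1(y),\dots,T_m(y)$.
It is then the projection of $y$ onto their affine hull.
We try all affinely independent subsets, solve the normal equations, and test the signs of the weights and condition~\eqref{eq:VI}.
This computes $W^k(x)$ with polynomially many arithmetic operations and sign tests.
As in~\cite{ABKM}, we store each number as a quotient of two values of one common straight-line program.
An arithmetic operation adds $O(1)$ instructions, and a sign test takes $O(1)$ oracle calls.
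The coordinates of $W^k(x)-x$ lie in $[-\kappa,\kappa]$, so bisection yields the required digits.

For the other two statements, we use the fact that rational convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}.
Thus $W$ can be evaluated exactly at any rational point.
After each evaluation, we round to a dyadic grid with Euclidean error at most $\delta$.
Let $e_j$ be the distance from the $j$th rounded iterate to $W^j(x)$, so that $e_0=0$.

(ii): If all $M_i$ equal $M$, then $W(y)=My+\proj_{\conv\{b_i\}}((I-M)y)$ is $2$-Lipschitz.
Hence $e_k\le2^k\delta$, and we take $\delta=2^{-k-1}\varepsilon$.

(iii): Take $\delta=(\varepsilon/32)^{2^k}$.
Lemma~\ref{lem:basic} gives $e_{j+1}\le3\sqrt{e_j}+\delta$ whenever $e_j\le1$.
By induction, $e_j\le16\delta^{2^{-j}}\le\varepsilon/2$ for all $j\le k$.
Finally, $\log_2(1/\delta)=2^k\log_2(32/\varepsilon)$ and $2^k\le(4\kappa/\varepsilon)^{2\kappa}$.
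\end{proof}

\section{Arithmetic with two quadratic objectives}\label{sec:arith}

For $m=2$, the mapping $W$ projects onto a segment.
We first show that such projections can evaluate the sign of a bounded program if the segment may be chosen freely at each step.
We then show that a single pair of quadratics can make all of these choices.

\subsection{Programs made of projections onto segments}

\begin{definition}
A \emph{segment program} $\mathcal P$ with $g\ge1$ gates is a list of rational matrices $C_{j,1},C_{j,2}\in\R^{2\times(2j+2)}$, $j=0,\dots,g-1$.
Given $v^0\in\R^2$, it computes $v^{j+1}\coloneqq(v^j,c^j)$, where $c^j$ is the point of least norm on the segment between $C_{j,1}v^j$ and $C_{j,2}v^j$.
We write $\mathcal P(v^0)\coloneqq v^g$ and call the last coordinate of $v^g$ the \emph{output}.
A \emph{bound} for $\mathcal P$ is a positive integer $\Lambda$ with $1+\norm{C_{j,i}}^2\le\Lambda^2$ for all $j$ and $i$.
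\end{definition}

The map $\mathcal P$ is positively homogeneous, and $\norm{\mathcal P(v)}\le\Lambda^g\norm v$.

\begin{lemma}\label{lem:sign}
The following statements hold.
\begin{enumerate}
\item For each $g\ge1$, there is a segment program $\mathcal Q_g$ with $g$ gates and bound $3$, constructible in time polynomial in $2^g$, whose output on $(1,\xi)$ is $(\sgn\xi)/2$ whenever $2^{-2^g}\le\abs\xi\le1$.
\item From a bounded program of length $s$, one can construct in time polynomial in $s$ a segment program whose output on $(1,\xi)$ is $2^{-s}\sgn\xi_s$ for every admissible $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G(a,b)$ be the point of least norm in $\{a+\nu b\mid-1\le\nu\le1\}$.
For $b\ne0$, the optimal $\nu$ is the point of $[-1,1]$ closest to $-a^\T b/\norm b^2$.
Hence, for $\tau>0$, we have
\begin{align}
G\bigl((\alpha,0),(\tau,\tau z)\bigr)&=\Bigl(\alpha-\frac{\alpha}{1+z^2},\,-\frac{\alpha z}{1+z^2}\Bigr)&&\text{if }\abs\alpha\le\tau,\label{eq:mult}\\
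G\bigl((2\tau,0),(\tau z,-\tau t)\bigr)&=\bigl(2\tau-\tau\abs z,\ \tau t\sgn z\bigr)&&\text{if }0<t^2\le\abs z\le1.\label{eq:amp}
\end{align}
In~\eqref{eq:amp}, the optimal value is $\nu=-\sgn z$ because $z^2+t^2\le2\abs z$.
Put $t_j\coloneqq2^{-2^j}$, so that $t_{j+1}=t_j^2$.

(i): Apply~\eqref{eq:amp} successively with $t=t_{g-1},\dots,t_0$.
Here $\tau=1$ is the first coordinate of the current vector, $z$ is its last coordinate, and $t$ is a coefficient of the gate.
Each matrix has squared Frobenius norm at most $6$, so $3$ is a bound.

(ii): Append the computation of $0,t_0,\dots,t_{s-1}$ to the bounded program.
The extended program contains at most $2s-2$ multiplications.
Call a quantity \emph{available} if it is a linear form in the coordinates computed so far, with known rational coefficients independent of $\xi$.
A gate can evaluate $G(a,b)$ whenever the entries of $a$ and $b$ are available.

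We maintain the property that $\tau\xi_0,\dots,\tau\xi_j$ are available for a common factor $\tau\in(0,1]$, which may depend on $\xi$.
This holds for $j=1$ with $\tau=1$, and a half-sum or half-difference needs no gate.
Suppose that $\xi_{j+1}=\xi_i\xi_{i'}$.
For every $l\le j$, apply~\eqref{eq:mult} with $z=\xi_i$ and $\alpha=\tau\xi_l$.
Then all $\tau'\xi_l$ and $\tau'\xi_i\xi_l$ become available, where $\tau'\coloneqq\tau/(1+\xi_i^2)\ge\tau/2$.
Thus the property holds for $j+1$ with $\tau'$ in place of $\tau$.
At the end, $\tau\ge2^{-2s+2}$.

Let $\sigma\coloneqq\sgn\xi_s$.
Since $\abs{\xi_s}\ge t_{s-1}^2$, formula~\eqref{eq:amp} makes $\tau\sigma t_{s-1}$ available.
Repeating it gives $\tau\sigma t_{s-2},\dots,\tau\sigma t_0=\tau\sigma/2$.
The last gate evaluates $G((2,0),(\tau\sigma/2,-2^{-s}))$, where the constants are multiples of the first input coordinate.
Its second coordinate is $2^{-s}\sigma$ by~\eqref{eq:amp}, because $2^{-2s}\le\tau/2\le1$.
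We have used $O(s^2)$ gates.
Apart from these constants, each linear form arises from earlier ones by a half-sum, a sign change, a doubling of $\tau$, or the subtraction of a new coordinate.
So all coefficients have polynomially many bits.
\end{proof}

\subsection{Realization of a segment program by two quadratics}

A segment program uses new and unrelated matrices at every gate, whereas $W$ has to use the same two positive semidefinite matrices throughout.
To reconcile the two, we prescribe the Gram matrix of the subspaces visited by the trajectory, and then interpolate.
Describing symmetric operators through Gram matrices is familiar from performance estimation~\cite{BHG}.
The difficulty here is that one Gram matrix must serve two operators.
We overcome it by following each gate with two idle steps, one for each objective.

\begin{theorem}\label{thm:real}
Let $\mathcal P$ be a segment program with $g$ gates and bound $\Lambda$, and let $\eta$ be rational with $0<\eta\le2^{-12}\Lambda^{-4}$.
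Put $K\coloneqq3g$ and $\rho\coloneqq\eta^{K(K+1)/2}$.
One can construct in polynomial time rational matrices $X_0,\dots,X_K$, each with $n$ rows and orthonormal columns, and rational symmetric matrices $M_1,M_2\in\R^{n\times n}$ with the following properties.
\begin{enumerate}
\item The matrix $X\coloneqq[X_0\ \cdots\ X_K]$ satisfies $X^\T X\succeq I/2$.
\item $0\preceq M_i\preceq32\Lambda^2\eta I$ for $i=1,2$.
\item For the gradient maps $T_i(x)=M_ix$ and every $v\in\R^2$, the point $W^k(X_0v)$ lies in the range of $X_k$ for all $k\le K$, and
\[
W^K(X_0v)=\rho X_K\mathcal P(v).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $k=0,\dots,K-1$, define an index set $\mathcal I_k$ and matrices $A_{k,i}\in\R^{d_{k+1}\times d_k}$, $i\in\mathcal I_k$, starting from $d_0=2$:
\[
\begin{array}{lll}
\mathcal I_k=\{1,2\}, & A_{k,i}v=(v,C_{j,i}v) & \text{if }k=3j,\\
\mathcal I_k=\{1\}, & A_{k,1}=I & \text{if }k=3j+1,\\
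\mathcal I_k=\{2\}, & A_{k,2}=I & \text{if }k=3j+2.
\end{array}
\]
Let $R_k\in\R^{d_k\times d_{k+1}}$ extract the first $d_k$ coordinates.
Then $R_kA_{k,i}=I$ and $\norm{A_{k,i}}\le\Lambda$.
Set $\theta_k\coloneqq\eta^{K-k}$.
We will arrange that
\begin{equation}\label{eq:interp}
M_iX_k=\theta_kX_{k+1}A_{k,i}\quad\text{for all }i\in\mathcal I_k .
\end{equation}

(i): Define a symmetric block matrix $\Gamma=(\Gamma_{j,k})_{0\le j,k\le K}$ as follows.
Put $\Gamma_{k,k}\coloneqq I$ and $\Gamma_{k,k+1}\coloneqq R_k/8$.
For $0\le j<k\le K-1$, define by induction on $k-j$
\begin{equation}\label{eq:gram}
\Gamma_{j,k+1}\coloneqq
\begin{cases}
\eta^{k-j}A_{j,i}^\T\Gamma_{j+1,k}R_k, & \text{if } i\in\mathcal I_j\cap\mathcal I_k,\\
0, & \text{if } \mathcal I_j\cap\mathcal I_k=\emptyset.
\end{cases}
\end{equation}
There is a choice of $i$ only when $j$ and $k$ are both multiples of $3$.
In that case, $j+1<k-1$, $\mathcal I_{j+1}=\{1\}$, and $\mathcal I_{k-1}=\{2\}$.
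Hence $\Gamma_{j+1,k}=0$, and both choices give $\Gamma_{j,k+1}=0$.
So $\Gamma$ is well defined.

Since $\Lambda\eta\le1$, induction shows that all blocks have norm at most $1$ and that
\begin{equation}\label{eq:decay}
\norm{\Gamma_{j,k+1}}\le\Lambda\eta^{k-j}\quad\text{for } j<k .
\end{equation}
Consequently, $\norm{\Gamma-I}\le1/4+4\Lambda\eta\le1/2$.

Each block is a product of $O(K)$ given matrices and a power of $\eta$ with exponent at most $K^2$, so $\Gamma$ is computable in polynomial time.
Gaussian elimination gives $\Gamma=U^\T\Delta U$ with rational $U$ and a positive rational diagonal matrix $\Delta$.
Write a diagonal entry as $p/q=pq/q^2$, and expand the integer $pq$ in binary.
Every power of $2$ is a square or a sum of two equal squares, so the entry is a sum of polynomially many rational squares.
This produces a rational matrix $X$ of polynomial size with $X^\T X=\Gamma$.
Its block columns $X_k$ satisfy $X_j^\T X_k=\Gamma_{j,k}$.

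(ii): Fix $i$, and let $\mathcal K_i\coloneqq\{k\mid i\in\mathcal I_k\}$.
Let $X^{(i)}$ and $Y^{(i)}$ have the block columns $X_k$ and $\theta_kX_{k+1}A_{k,i}$, respectively, for $k\in\mathcal K_i$.
The matrix $S\coloneqq(X^{(i)})^\T Y^{(i)}$ has the blocks $S_{jk}=\theta_k\Gamma_{j,k+1}A_{k,i}$.
Thus $S_{kk}=\theta_kI/8$, and for $j<k$ definition~\eqref{eq:gram} gives
\[
S_{jk}=\theta_jA_{j,i}^\T\Gamma_{j+1,k}=S_{kj}^\T,\qquad
\frac{\norm{S_{jk}}}{\sqrt{\theta_j\theta_k}}\le\Lambda\eta^{(k-j)/2}.
\]
Hence $S$ is symmetric.
Let $\Theta$ be block diagonal with the blocks $\theta_kI$, $k\in\mathcal K_i$.
Then
\[
\norm{\Theta^{-1/2}S\Theta^{-1/2}-I/8}\le4\Lambda\sqrt\eta\le1/16,
\]
so $S\succeq\Theta/16$.
Define the rational matrix
\[
M_i\coloneqq Y^{(i)}S^{-1}(Y^{(i)})^\T .
\]
It satisfies $M_iX^{(i)}=Y^{(i)}$, which is~\eqref{eq:interp}.
From $S^{-1}\preceq16\Theta^{-1}$, we obtain
\begin{equation}\label{eq:form}
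0\le x^\T M_ix\le16\Lambda^2\sum_{j\in\mathcal K_i}\theta_j\norm{X_{j+1}^\T x}^2\quad\text{for all }x .
\end{equation}
Since $\sum_j\theta_j\le2\eta$, this proves (ii).

(iii): Let $x=X_kv$ with $k<K$ and $v\in\R^{d_k}$.
By homogeneity, it suffices to compute $W(x)$ when $\norm v=1$.

Suppose first that $k=3j$.
By~\eqref{eq:interp}, the segment between $M_1x$ and $M_2x$ consists of the points $\theta_kX_{k+1}(v,c)$ with $c$ between $C_{j,1}v$ and $C_{j,2}v$.
As $\Gamma_{k,k+1}=R_k/8$, the squared distance from such a point to $x$ is
\[
1-\theta_k/4+\theta_k^2(1+\norm c^2).
\]
Therefore $W(x)=\theta_kX_{k+1}(v,c)$, where $c$ has least norm.
This is the gate of $\mathcal P$ with index $j$.

Suppose next that $\mathcal I_k=\{i\}$, and let $i'$ be the other index.
By~\eqref{eq:interp}, we have $x^\T M_ix=\theta_k/8$ and $\norm{M_ix}=\theta_k$.
Since $k\notin\mathcal K_{i'}$, inequalities~\eqref{eq:form} and~\eqref{eq:decay} give
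\[
x^\T M_{i'}x\le16\Lambda^2\Bigl(\sum_{j<k}\theta_j+\sum_{j>k}\theta_j\Lambda^2\eta^{2(j-k)}\Bigr)\le64\Lambda^4\eta\theta_k,
\]
where we used $\theta_j=\theta_k\eta^{k-j}$.
It follows that
\begin{align*}
(x-M_ix)^\T(M_{i'}x-M_ix)
&\le64\Lambda^4\eta\theta_k-\theta_k/8+\theta_k\norm{M_{i'}}+\theta_k^2\\
&\le\theta_k\bigl(97\Lambda^4\eta-1/8\bigr)<0 .
\end{align*}
By~\eqref{eq:VI}, we get $W(x)=M_ix=\theta_kX_{k+1}v$.
Induction on $k$ and the identity $\theta_0\cdots\theta_{K-1}=\rho$ complete the proof.
\end{proof}

\section{Hardness for two well-conditioned objectives}\label{sec:two}

Lemmas~\ref{lem:bounded} and~\ref{lem:sign} and Theorem~\ref{thm:real} already show that approximating a prescribed iterate is \PosSLP-hard.
However, both objectives in Theorem~\ref{thm:real} are minimized at the origin, so the limit carries no information.
We therefore add variables that separate the two minimizers but have no influence on the first $K$ steps.

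\begin{theorem}\label{thm:two}
Fix a rational $\kappa>1$.
From a straight-line program for an integer $Z$, one can construct in polynomial time a rational problem~\eqref{eq:MOP} with $m=2$ and a rational point $x$ such that the minimizers $x_1^*$ and $x_2^*$ of the objectives are distinct and
\[
\norm{W^\infty(x)-x_i^*}\le\frac19\norm{x_1^*-x_2^*},
\]
where $i=1$ if $Z>0$ and $i=2$ otherwise.
For every fixed $m\ge2$ and every fixed $\kappa>1$, \Limit{} is equivalent to \PosSLP.
\end{theorem}
\begin{proof}
We may assume that $\kappa\le2$, and we put $q\coloneqq1-1/\kappa$.
Lemmas~\ref{lem:bounded} and~\ref{lem:sign}~(ii) give a segment program $\mathcal P$, say with $g$ gates and bound $\Lambda$.
The vector $v\coloneqq\mathcal P(1,0)$ has first coordinate $1$ and last coordinate $\sigma\gamma$.
Here $\gamma=2^{-s}$ is known, while $\sigma=1$ if $Z>0$ and $\sigma=-1$ otherwise.
Let $K\coloneqq3g$ and $V\coloneqq\Lambda^g\ge\norm v$, and set
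\begin{gather*}
\beta\coloneqq\min\Bigl\{\frac q2,\frac{\gamma^2}{2000\cdot5^KV^2}\Bigr\},\qquad
\vartheta\coloneqq\min\Bigl\{\frac q5,\frac1{40\cdot5^{K+1}}\Bigr\},\\
\eta\coloneqq2^{-12}\Lambda^{-4}\beta^2 .
\end{gather*}
Apply Theorem~\ref{thm:real} with this $\eta$, so that $\norm{M_j}\le\beta^2$ for $j=1,2$.
Put $D\coloneqq40\beta\rho V$ and $\zeta\coloneqq D\vartheta^{-K}$.
All of these numbers have polynomially many bits.

Let $c_1$ and $c_2$ be the vectors in $\R^{2g+2}$ with first coordinate $\gamma/2$, last coordinate $1/2$ and $-1/2$, respectively, and zeros elsewhere.
Define
\[
\omega_j\coloneqq X(X^\T X)^{-1}(0,\dots,0,c_j),\qquad
\tilde M_j\coloneqq M_j+\beta\omega_j\omega_j^\T .
\]
Then $X_k^\T\omega_j=0$ for $k<K$, $X_K^\T\omega_j=c_j$, and $\norm{\omega_j}^2\le2\norm{c_j}^2\le1$.
In particular, $0\preceq\tilde M_j\preceq2\beta I$.

Next, let $e_1,\dots,e_K$ be the standard basis of $\R^K$.
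Let $N_1\in\R^{K\times K}$ be tridiagonal, with diagonal entries $2\vartheta$ and adjacent entries $\vartheta$, and let $N_2\coloneqq N_1+\vartheta e_Ke_K^\T$.
Then $0\preceq N_j\preceq5\vartheta I$.
The gradient maps and the starting point are
\[
T_j(y,z)\coloneqq\bigl(\tilde M_jy,\ N_jz+\zeta e_1\bigr),\qquad x\coloneqq\bigl(X_0(1,0),\,0\bigr).
\]
They satisfy~\eqref{eq:MOP} and are constructed without knowing $\sigma$.
The minimizer of $F_j$ is the fixed point of $T_j$, namely $x_j^*=(0,z_j^*)$ with $z_j^*=\zeta\sum_{l\ge0}N_j^le_1$.

Write $W^k(x)=(y^k,z^k)$.
We claim that, for $k\le K$, the point $y^k$ is the iterate described in Theorem~\ref{thm:real}, and that $z^k=\zeta\sum_{l<k}N_j^le_1$ for both values of $j$.
Suppose that this holds for some $k<K$.
Then $z^k$ is supported on the first $k$ coordinates, so $N_1z^k=N_2z^k$.
Moreover, $\tilde M_jy^k=M_jy^k$, because $y^k$ lies in the range of $X_k$.
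The two endpoints $T_j(y^k,z^k)$ thus have the same second component, and the projection acts on the first component as in Theorem~\ref{thm:real}.
This proves the claim.
In particular,
\[
y^K=\rho X_Kv,\qquad e_K^\T z^K=\zeta\vartheta^{K-1}.
\]

Put $\hat z_j\coloneqq N_jz^K+\zeta e_1=z^K+\zeta N_j^Ke_1$.
Then
\begin{equation}\label{eq:z}
\begin{gathered}
\norm{\hat z_1-\hat z_2}=D,\qquad\norm{\hat z_j-z^K}\le5^KD,\\
\norm{\hat z_j-z_j^*}\le2\zeta(5\vartheta)^{K+1}\le D/20 .
\end{gathered}
\end{equation}
Hence $\norm{x_1^*-x_2^*}\ge9D/10$.

Let $i$ be as in the statement, and let $i'$ be the other index.
We have $\omega_i^\T y^K=\rho\gamma$, $\omega_{i'}^\T y^K=0$, and $\norm{y^K}\le\rho V$.
Therefore
\[
(y^K-\tilde M_iy^K)^\T(\tilde M_{i'}y^K-\tilde M_iy^K)\le\beta^2\rho^2V^2-\beta\rho^2\gamma^2+8\beta^2\rho^2V^2 .
\]
On the other hand, \eqref{eq:z} gives
\[
(z^K-\hat z_i)^\T(\hat z_{i'}-\hat z_i)\le5^KD^2=1600\cdot5^K\beta^2\rho^2V^2 .
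\]
The sum of the two right-hand sides is negative by the choice of $\beta$.
Thus~\eqref{eq:VI} shows that $W^{K+1}(x)=(\tilde M_iy^K,\hat z_i)$.
Since $\norm{\tilde M_iy^K}\le2\beta\rho V=D/20$, this point lies within $\sqrt2D/20$ of $x_i^*$.
The Hessian of $F_i$ lies between $I/2$ and $I$, and $F_i$ does not increase along the trajectory.
Consequently,
\[
\norm{W^\infty(x)-x_i^*}\le\sqrt2\norm{W^{K+1}(x)-x_i^*}\le\frac D{10}\le\frac19\norm{x_1^*-x_2^*}.
\]

Any point within $\varepsilon=D/4$ of the limit is closer to $x_i^*$ than to $x_{i'}^*$, and both minimizers are solutions of rational linear systems.
So, after rescaling the unit of length, one call to \Limit{} decides whether $Z>0$.
For $m>2$, we repeat an objective.
The converse reduction is Theorem~\ref{thm:upper}~(i).
\end{proof}

\begin{remark}
With $d=x-W(x)$, the proof of Lemma~\ref{lem:basic} gives $F_i(x-d)-F_i(x)\le-d^\T\nabla F_i(x)/2$.
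An Armijo rule with parameter at most $1/2$ therefore accepts the unit step on~\eqref{eq:MOP}.
Hence our hardness results also apply to the line search method of Fliege and Svaiter~\cite{FS} with such a parameter.
\end{remark}

\section{Hardness at inverse polynomial accuracy}\label{sec:ten}

The Pareto curve in Theorem~\ref{thm:two} is very short compared with the first step.
Theorem~\ref{thm:upper}~(iii) explains why: for fixed $\kappa$, inverse polynomial accuracy is attainable in polynomial time.
We now show that no algorithm is polynomial in both $\kappa$ and $1/\varepsilon$, unless \PosSLP{} can be solved in polynomial time.

The following lemma uses one slowly moving variable to run several problems one after another.

\begin{lemma}\label{lem:switch}
Let $J\ge2$, and let $j(0)\le\dots\le j(H-1)$ take every value in $\{1,\dots,J\}$ and no others, with the value $J$ taken only once.
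Put $h\coloneqq1/(128JH)$.
For each $j$, let $\mathcal T_j$ be a nonempty finite family of maps $y\mapsto My+b$ on $\R^n$ with $0\preceq M\preceq I/2$ and $\norm b\le h$, and let $W_{[j]}$ be its solution mapping.
One can construct, in time polynomial in $H$, rational affine functions $\phi_1,\dots,\phi_J\colon\R\to\R$ with the following properties.
\begin{enumerate}
\item Their slopes lie in $[0,1-1/(2JH)]$, and $\phi_J$ is a constant $r^*$.
\item Let $W$ be the solution mapping of all the maps $(r,y)\mapsto(\phi_j(r),T(y))$ with $1\le j\le J$ and $T\in\mathcal T_j$.
If $\abs r\le h$ and $\norm y\le2h$, then the step from $(r,y)$ has length at most $1$, and
\[
W^H(r,y)=\bigl(r^*,\ W_{[j(H-1)]}\circ\dots\circ W_{[j(0)]}(y)\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $\mu_j\coloneqq j/(2JH)$ for $j<J$, and let $\mu_J\coloneqq1$.
Starting from $r_0=0$ and $p_0=1/2$, define $r_1,\dots,r_H$ and $p_1,\dots,p_{H-1}$ by
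\[
r_{k+1}\coloneqq r_k-p_k,\qquad p_{k+1}\coloneqq\Bigl(1-\frac{\mu_{j(k)}+\mu_{j(k+1)}}2\Bigr)p_k .
\]
Then $p_k\ge\frac12(1-\frac1{2H})^H\ge1/4$ for $k\le H-2$, and $p_{H-1}\ge1/16$.
Let $\pi_j(r)\coloneqq p_k+\mu_j(r-r_k)$, where $k$ is any index with $j(k)=j$.
The recursion shows that this does not depend on the choice of $k$.
The functions $\phi_j(r)\coloneqq r-\pi_j(r)$ satisfy (i), and $\phi_{j(k)}(r_k)=r_{k+1}$.

(ii): If $j(k)=j$ and $j(k+1)=j+1$, then $\pi_j$ and $\pi_{j+1}$ agree at $\bar r_j\coloneqq(r_k+r_{k+1})/2$.
Thus
\[
\pi_{j+1}(r)-\pi_j(r)=(\mu_{j+1}-\mu_j)(r-\bar r_j).
\]
For every $k<H$, we have $r_k\ge\bar r_j+1/8$ if $j(k)\le j$, and $r_k\le\bar r_j-1/8$ if $j(k)>j$.
Summing these differences shows that, whenever $\abs{r-r_k}\le h$,
\begin{equation}\label{eq:margin}
\pi_{j(k)}(r)\ge\frac1{32},\qquad\pi_j(r)-\pi_{j(k)}(r)\ge\frac1{32JH}\quad\text{for all }j\ne j(k).
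\end{equation}

Now let $\abs{r-r_k}\le h$ and $\norm y\le2h$.
Every $T(y)$ has norm at most $2h$, and hence so does $y^+\coloneqq W_{[j(k)]}(y)$.
We test the candidate $(\phi_{j(k)}(r),y^+)$ in~\eqref{eq:VI}.
For $T\in\mathcal T_j$, the left-hand side equals
\[
\pi_{j(k)}(r)\bigl(\pi_{j(k)}(r)-\pi_j(r)\bigr)+(y-y^+)^\T\bigl(T(y)-y^+\bigr).
\]
If $j=j(k)$, this is nonpositive by the definition of $y^+$.
Otherwise, \eqref{eq:margin} bounds it by $-1/(1024JH)+16h^2\le0$.
Therefore $W(r,y)=(\phi_{j(k)}(r),y^+)$.
Since $\abs{\phi_{j(k)}(r)-r_{k+1}}\le h$, the formula follows by induction.
The first step has length at most $1/2+5h\le1$.
\end{proof}

We combine this lemma with three applications of Theorem~\ref{thm:real}.
The first one computes a sign.
The other two enlarge the signal that carries it.

\begin{proposition}\label{prop:ten}
From a bounded program of length $s$, one can construct in time polynomial in $s$ a rational problem~\eqref{eq:MOP} with $m=10$ and $\kappa\le s^{O(1)}$, a rational $1$-Lipschitz affine map $\xi\mapsto x(\xi)$, and rational points $x_{+1},x_{-1}$ with $\norm{x_{+1}-x_{-1}}\ge s^{-O(1)}$ such that
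\[
w_1(x(\xi))\le\frac12\quad\text{and}\quad W^\infty(x(\xi))=x_{\sgn\xi_s}\quad\text{for every admissible }\xi .
\]
\end{proposition}
\begin{proof}
We define segment programs $\mathcal P_1,\mathcal P_2,\mathcal P_3$ in turn.
To each of them we apply Theorem~\ref{thm:real} with $\eta=2^{-12}\Lambda^{-4}$, and we denote the resulting objects by $K_l$, $\rho_l$, $X_k^l$, and $M_i^l$.
Put
\[
\gamma_1\coloneqq2^{-s},\qquad\gamma_2\coloneqq\gamma_3\coloneqq\frac12,\qquad\delta_l\coloneqq\frac{\rho_l\gamma_l}4 .
\]
Let $\mathcal P_1$ be the program of Lemma~\ref{lem:sign}~(ii).
For $l=1,2$, let $\mathcal P_{l+1}\coloneqq\mathcal Q_g$ with $g=\lceil\log_2\log_2(1/\delta_l)\rceil$.
We have $\log(1/\delta_1)\le s^{O(1)}$.
Since $\mathcal Q_g$ has bound $3$, we also have $\log(1/\delta_{l+1})=O((\log\log(1/\delta_l))^2)$.
Hence, as $s\to\infty$,
\[
\log(1/\delta_2)=O\bigl((\log s)^2\bigr),\qquad\log(1/\delta_3)=O\bigl((\log\log s)^2\bigr).
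\]
All three programs thus have polynomial size, and $\delta_3\ge s^{-O(1)}$.

Regard the three spaces from Theorem~\ref{thm:real} as orthogonal blocks of one space, and extend all matrices by zeros.
Let $a_l$ and $a_l'$ be the two columns of $X_0^l$, and let $u_l$ be the last column of $X_{K_l}^l$.
These are unit vectors in block $l$.
We use Lemma~\ref{lem:switch} with $J=6$, $H=K_1+K_2+K_3+3$, and the following families:
\begin{itemize}
\item for $l=1,2,3$, the family $\mathcal T_{2l-1}$ consists of $M_1^l$ and $M_2^l$, and is used for $K_l$ steps;
\item for $l=1,2$, the family $\mathcal T_{2l}$ is used for one step and consists of the single map
\[
y\mapsto\tfrac14(u_l+a_{l+1}')(u_l+a_{l+1}')^\T y+ha_{l+1};
\]
\item the family $\mathcal T_6$ consists of the two constant maps $\pm h\delta_3u_3$, and is used for one step.
\end{itemize}
These ten maps satisfy the assumptions of the lemma, and the resulting problem satisfies~\eqref{eq:MOP} with $\kappa=12H$.
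Put
\[
x(\xi)\coloneqq\bigl(0,\ hX_0^1(1,\xi)\bigr),\qquad x_{\pm1}\coloneqq(r^*,\ \pm h\delta_3u_3).
\]

Let $\xi$ be admissible, and let $\sigma\coloneqq\sgn\xi_s$.
We claim that, after the steps of $\mathcal T_{2l-1}$, the vector $y$ lies in block $l$ and satisfies
\[
u_l^\T y=h\rho_l\gamma_l\sigma=4h\delta_l\sigma .
\]
For $l=1$, this follows from Theorem~\ref{thm:real} and Lemma~\ref{lem:sign}~(ii).
If it holds for some $l\le2$, then the next step leads to
\[
h\sigma\delta_lu_l+hX_0^{l+1}(1,\sigma\delta_l).
\]
Both maps in $\mathcal T_{2l+1}$ vanish on block $l$ and take their values in block $l+1$.
So the first term does not affect the next projection and disappears after it.
Theorem~\ref{thm:real} and Lemma~\ref{lem:sign}~(i) now give the claim for $l+1$.

The last step projects $y$ onto the segment with endpoints $\pm h\delta_3u_3$.
Therefore $W^H(x(\xi))=x_\sigma$.
This point is fixed by one of the gradient maps, and hence by $W$.
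Finally, $\norm{x_{+1}-x_{-1}}=2h\delta_3\ge s^{-O(1)}$.
\end{proof}

\begin{theorem}\label{thm:ten}
For every fixed $m\ge10$, \Limit{} remains equivalent to \PosSLP{} when $\lceil1/\varepsilon\rceil$ is given in unary.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:ten} to the program of Lemma~\ref{lem:bounded}, and start at $x(0)$.
Accuracy $\varepsilon=h\delta_3/2$ distinguishes $x_{+1}$ from $x_{-1}$, and both $\kappa$ and $1/\varepsilon$ are polynomial in $s$.
For $m>10$, we repeat an objective.
The converse reduction is again Theorem~\ref{thm:upper}~(i).
\end{proof}

\begin{remark}
A small random perturbation of the starting point does not remove the hardness.
To see this, put one more family at the beginning of the schedule, consisting of the constant map $hX_0^1(1,0)$ and used for one step, and update $J$, $H$, and $h$ accordingly.
By Lemma~\ref{lem:switch}, the resulting problem with eleven objectives has the same limit $x_\sigma$ for all starting points in the ball of radius $h\ge s^{-O(1)}$ about the origin.
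\end{remark}

The construction also has a consequence that does not depend on any complexity assumption.

\begin{corollary}
For every $s\ge2$, there is a rational problem~\eqref{eq:MOP} with ten objectives, whose encoding length and $\kappa$ are polynomial in $s$, with the following property.
Two starting points with $w_1\le1/2$, at distance at most $2^{1-2^s}$ from each other, have limits at distance at least $s^{-O(1)}$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:ten} to the bounded program that repeatedly multiplies its input by $1$, and take $\xi=\pm2^{-2^s}$.
\end{proof}

\section{Conclusion}

We asked whether the Pareto point obtained by iterating the solution mapping of $w_L$ can be approximated in polynomial time.
For strongly convex quadratics and a fixed number of objectives, the task is polynomial with one objective and equivalent to \PosSLP{} with two or more, however close the condition number is to one.
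Inverse polynomial accuracy can be reached in polynomial time for a fixed condition number.
With ten objectives and a polynomially bounded condition number, this too becomes equivalent to \PosSLP.

Several questions remain open.
We have not settled inverse polynomial accuracy for $2\le m\le9$, and our reduction to \PosSLP{} requires a fixed $m$.
Our constructions also use the parameter $\ell=L$ and a growing number of variables.
It would be interesting to treat $\ell=cL$ for a fixed $c>1$, as well as the solution mapping $U_\ell$ of the regularized merit function of~\cite{TFY}, in which the objectives are not linearized.

\end{document}
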